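\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cCu}{\mathcal{C}^{\mathrm{u}}_\kappa}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dg}{\delta_{\mathrm{g}}}
\newcommand{\s}{\mathrm{s}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adv}{Adv}

\begin{document}

\title{Discounting as a Plant Perturbation: Gap-Metric Stability Thresholds for Economic MPC of Linear Systems with Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dissipativity conditions for the stability of discounted economic Model Predictive Control (MPC) contain the optimal value function, which is rarely known. For stabilizable linear systems we give conditions which contain only the plant $(A,B)$, the discount factor $\gamma$ and curvature bounds on the cost. They are necessary and sufficient for uniform exponential stability over all costs with those bounds, where a cost may couple any number of copies of the plant. Without constraints, infinite-horizon optimal control is stabilizing for all convex costs of condition number at most $\kappa$ if and only if the $\nu$-gap between $(A,B)$ and $(\gamma A,\gamma B)$ is below $2\sqrt{\kappa}/(1+\kappa)$. With random costs and additive noise, the same holds in mean square with the gap metric in place of the $\nu$-gap. The two critical values of $\kappa$ can differ by orders of magnitude. Both results follow from a dissipativity condition on states and costates, which is a linear matrix inequality. For open-loop stable plants we also give an exact frequency-domain test for a class which allows convex input constraints. For deterministic time-invariant problems, each test implies strong discounted strict dissipativity, and stability of MPC with a suitable linear terminal cost and a long enough horizon.
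\end{abstract}

\section{Introduction}

Economic Model Predictive Control (MPC) minimizes a cost which need not measure the distance from a reference, so that closed-loop stability has to be proven separately. Without discounting this is done through strict dissipativity, which holds automatically for linear dynamics and smooth strongly convex costs~\cite{Diehl2011}. With a discount factor $\gamma<1$, convexity is no longer enough. The Linear Quadratic Regulator (LQR) can be destabilizing~\cite{Postoyan2017}, and strictly convex problems can have chaotic solutions~\cite{Boldrin1986}.

Stability can be recovered by bounding the optimal value function in terms of the stage cost~\cite{Gaitsgory2018,Postoyan2017}. Zanon and Gros~\cite{Zanon2021} introduced \emph{Strong Discounted Strict Dissipativity} (SDSD), in which one storage function satisfies both a discounted and an undiscounted inequality. They proved that SDSD implies asymptotic stability, and named necessity, finite horizons and stochastic systems as open questions. A version of SDSD for Markov decision processes is given in~\cite{Kordabad2022}, and a related condition is necessary and sufficient for a given LQR~\cite{deBrusse2025}. These three conditions contain the value function, so that the problem has to be solved before they are checked. Growth theory offers sufficient conditions based on curvature instead~\cite{Brock1978,Cass1976,Montrucchio1995,Rockafellar1976}. To our knowledge, the exact amount of discounting that a general linear plant tolerates under given curvature bounds has not been determined, with or without uncertainty.

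In this paper we determine it. SDSD compares a discounted problem with an undiscounted one. We make this comparison at the level of the plant, and measure the distance between $(A,B)$ and the \emph{discounted plant} $(\gamma A,\gamma B)$ by the $\nu$-gap $\delta_\nu$ and the gap $\dg$ of robust control. For unconstrained problems whose costs have condition number at most $\kappa$, we prove that
\begin{align*}
\text{all deterministic problems are uniformly stable} &\iff \delta_\nu<\frac{2\sqrt\kappa}{1+\kappa},\\
\text{all stochastic problems are uniformly mean-square stable} &\iff \dg<\frac{2\sqrt\kappa}{1+\kappa}.
\end{align*}
The two metrics can be far apart. Noise can therefore destabilize a class of problems in which every deterministic problem, even a time-varying one, is stable. For general matrix bounds on the curvature we give necessary and sufficient Linear Matrix Inequalities (LMIs), to be checked together with the stability of one LQR. For open-loop stable plants we also cover convex input constraints, and in that class noise does not move the threshold.

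The results are restricted to linear dynamics and strongly convex costs, and state constraints can only enter as smooth penalties. Moreover, necessity concerns a whole class of costs, which may couple several copies of the plant. An individual cost can be stabilizing beyond the threshold. Sufficiency holds for any number of copies, including one.

Section~\ref{sec:prelim} states the problem and recalls SDSD and the two metrics. Section~\ref{sec:pdd} introduces the new dissipativity condition, proves the results and compares them with earlier ones. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

We consider a stabilizable plant $x_+=Ax+Bu$, with $x\in\R^{n_x}$, $u\in\R^{n_u}$, and a discount factor $\gamma\in\,]0,1[$. We write
\[
z=(x,u),\qquad F=[A\ \ B],\qquad F_0=[I\ \ 0],
\]
and denote the two blocks of any other vector $g$ of this size by $g^x$, $g^u$. We let $K$ be any gain such that $A_K:=A+BK$ is Schur. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is an operator norm or the norm of $\ell^2$, for sequences indexed by $k\geq0$.

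A \emph{fleet} consists of $d\geq1$ copies of the plant, coupled only through the cost. We keep the same symbols for a fleet: matrices defined for the plant act on each copy, and quadratic forms are summed over the copies. We identify a complex vector with a real vector for two copies, through its real and imaginary parts.

Given a matrix $D\succ0$ of size $n_x+n_u$, the class $\cC_D$ contains the costs $L$, on any fleet, such that
\[
L(z)-\tfrac12|z|^2\qquad\text{and}\qquad \tfrac12z^\top(I+D^{-1})z-L(z)\qquad\text{are convex.}
\]
We call a symmetric matrix $H$ \emph{admissible} if $I\preceq H\preceq I+D^{-1}$. Any curvature bounds $0\prec H_-\prec H_+$ take this form after a block-triangular change of coordinates. For $\kappa>1$ and $D=I/(\kappa-1)$ we write $\cC_\kappa$. Up to scaling, these are the costs of condition number at most $\kappa$. They are economic costs, since their minimizer need not be a steady state.

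To cover input constraints we use the larger class $\cCu$. It contains the lower semicontinuous costs whose domain has the form $\R^{dn_x}\times\mathbb{U}$, $\mathbb{U}\neq\emptyset$, such that $L(z)-\frac12|z|^2$ is convex and $\frac\kappa2|x|^2-L(x,u)$ is convex in $x$ for each $u\in\mathbb{U}$. Since $\mathbb{U}=\{0\}$ is allowed, we only consider this class if $A$ is Schur, and then take $K=0$.

A \emph{scenario} consists of a fleet, a filtration $(\cF_k)$, costs $L_k$ which are $\cF_k$-measurable (as normal integrands), and $\cF_{k+1}$-measurable disturbances $w_k$. We require that $w_k$ and the minimizers $\bar z_k$ of $L_k$ have bounded second moments. The scenario is \emph{deterministic} if the probability space is trivial. For $x_0\in L^2(\cF_0)$, the infinite-horizon MPC problem is
\begin{equation}
\label{eq:ocp}
\min_{u\ \text{adapted}}\ J(z):=\E\sum_{k=0}^\infty\gamma^k\big(L_k(z_k)-L_k(\bar z_k)\big)\qquad\text{s.t.}\quad x_{k+1}=Fz_k+w_k.
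\end{equation}
Let $\cH$ be the Hilbert space of adapted sequences, of the appropriate dimension, with $\|z\|_\gamma^2:=\E\sum_k\gamma^k|z_k|^2<\infty$. Every trajectory of finite cost lies in $\cH$, where $J$ is lower semicontinuous and strongly convex. The cost is finite for $u_k=Kx_k$ in $\cC_D$, and for $u_k=\bar z_k^u$ in $\cCu$. Hence~\eqref{eq:ocp} has a unique solution.

\begin{Definition}[Stability of a Class]
A class of costs is \emph{mean-square stable} if there are $C$ and $\theta\in[0,1[$ such that, in every scenario with costs in the class, any two optimal trajectories satisfy
\begin{equation}
\label{eq:stab}
\E|x_k-x_k'|^2\leq C\theta^k\,\E|x_0-x_0'|^2\qquad\forall\,k\geq0.
\end{equation}
It is \emph{stable} if this holds for all deterministic scenarios.
\end{Definition}

We compare two trajectories because the optimal steady state depends on the cost and on $\gamma$. We recover the steady state in Section~\ref{sec:sdsd}. We call Problem~\eqref{eq:ocp} with $L_k=\frac12|z|^2$ and $w_k=0$ the \emph{reference LQR}. It belongs to all the classes above.

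\subsection{Background on Dissipativity and Gap Metrics}

Consider a constant cost $L$ without disturbances, with value function $V$, and a steady state $z^\s$ with $L(z^\s)=0$. SDSD~\cite{Zanon2021} asks for a function $\rho$ of class $\mathcal{K}$ and a function $\lambda$, bounded on bounded sets, continuous and zero at $x^\s$, such that
\begin{subequations}
\label{eq:sdsd}
\begin{align}
L(z)+\lambda(x)-\gamma\lambda(Fz)&\geq\rho(|x-x^\s|),\label{eq:sdsd1}\\
L(z)+\lambda(x)-\lambda(Fz)+(\gamma-1)V(Fz)&\geq\rho(|x-x^\s|).\label{eq:sdsd2}
\end{align}
\end{subequations}

For closed subspaces $\mathcal{X},\mathcal{Y}$ of a Hilbert space, $\gap(\mathcal{X},\mathcal{Y})$ is the norm of the difference of their orthogonal projections. It is smaller than $1$ if and only if the projection onto $\mathcal{Y}$ maps $\mathcal{X}$ bijectively onto $\mathcal{Y}$. In that case, and whenever the subspaces have the same finite dimension,
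\begin{equation}
\label{eq:directed}
\gap(\mathcal{X},\mathcal{Y})=\sup\{\,|\langle g,z\rangle|\ :\ z\in\mathcal{X},\ g\perp\mathcal{Y},\ \|z\|=\|g\|=1\,\},
\end{equation}
see~\cite[Theorem~I.6.34]{Kato1976}. The graphs of the plant and of the discounted plant are
\[
\cG:=\{z\in\ell^2: x_0=0,\ x_{k+1}=Fz_k\},\qquad
\cG_\gamma:=\{z\in\ell^2: x_0=0,\ x_{k+1}=\gamma Fz_k\}.
\]
Let $\Pi:\cG\to\cG_\gamma$ be the restricted orthogonal projection. For complex $|\zeta|\geq1$, the space $\cN(\zeta):=\ker(\zeta F_0-F)$ has dimension $n_u$ by stabilizability. The \emph{gap}~\cite{Georgiou1988,Zames1980} and the \emph{$\nu$-gap}~\cite{Vinnicombe1993} between the two plants are
\[
\dg:=\gap(\cG,\cG_\gamma),\qquad
\delta_\nu:=\begin{cases}\displaystyle\max_{|\zeta|=1}\ \gap\big(\cN(\zeta),\cN(\zeta/\gamma)\big)&\text{if $\Pi$ is Fredholm of index zero,}\\ 1&\text{otherwise.}\end{cases}
\]
In terms of normalized coprime factors, $\Pi$ is a Toeplitz operator, and the index condition is the winding number condition of~\cite{Vinnicombe1993}. Lemma~\ref{lem:reference} will show that it holds exactly when the reference LQR is stabilizing. One always has $\delta_\nu\leq\dg$, and both are computed by standard $H_\infty$ methods.

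\section{Primal-Dual Dissipativity}
\label{sec:pdd}

In this section we define a dissipativity condition whose storage function depends on the state $x$ and on a costate $p$. We first prove that it yields stability, and then that it is necessary. Afterwards we solve it in closed form, treat input constraints, and return to SDSD. For $D\succeq0$, define
\[
\Gamma(p,q):=F_0^\top p-\gamma F^\top q,\qquad
\sigma_D(z,g):=(g-z)^\top z-(g-z)^\top D(g-z).
\]

\begin{Definition}[PDD]
\emph{Primal-Dual Dissipativity} (PDD) holds for $D$ if there are a quadratic form $S$ on $\R^{n_x}\times\R^{n_x}$ and $\varepsilon>0$ such that
\begin{equation}
\label{eq:pdd}
S(Fz,q)-S(x,p)+\sigma_D\big(z,\Gamma(p,q)\big)\leq-\varepsilon|z|^2\qquad\forall\,z,p,q.
\end{equation}
\emph{Concave PDD} holds if, in addition, $S(0,p)\leq0$ for all $p$.
\end{Definition}

Both conditions are LMIs in $(S,\varepsilon)$, and $S$ may be indefinite. They are stated for one copy and extend to fleets by summation.

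\subsection{Exponential Stability}

We need the optimality conditions of~\eqref{eq:ocp} and a description of the gradients of the costs. For an adapted sequence $p$ we write $q_k:=\E[p_{k+1}\,|\,\cF_k]$.

\begin{Lemma}
\label{lem:kkt}
In a scenario with costs in $\cC_D$, a feasible $z\in\cH$ is optimal if and only if there is $p\in\cH$ such that $\nabla L_k(z_k)=\Gamma(p_k,q_k)$ for all $k$.
\end{Lemma}
\begin{proof}
Let $Y:=[-K\ \ I]$. For $g\in\cH$ define
\begin{equation}
\label{eq:costate}
p_k:=\sum_{j=0}^\infty(\gamma A_K^\top)^j\,\E\big[g^x_{k+j}+K^\top g^u_{k+j}\,\big|\,\cF_k\big],\qquad r_k:=g_k^u+\gamma B^\top q_k.
\end{equation}
Since $A_K$ is Schur, the map $g\mapsto(p,r)$ is bounded on $\cH$, and also on $\ell^2$. From $p_k-\gamma A_K^\top q_k=g_k^x+K^\top g_k^u$ we obtain
\begin{equation}
\label{eq:decomp}
g_k=\Gamma(p_k,q_k)+Y^\top r_k.
\end{equation}
For any $p,y\in\cH$ with $y^x_{k+1}=Fy_k$, a telescopic sum gives
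\begin{equation}
\label{eq:telescope}
\langle\Gamma(p,q),y\rangle_\gamma=\E\,p_0^\top y_0^x.
\end{equation}
The feasible directions of~\eqref{eq:ocp} are those $y$ with $y_0^x=0$, and $z$ is optimal if and only if $g_k:=\nabla L_k(z_k)$ is orthogonal to all of them. By~\eqref{eq:telescope}, the stated condition is sufficient. Conversely, $Yy$ ranges over all of $\cH$, so that orthogonality forces $r=0$ in~\eqref{eq:decomp}.
\end{proof}

\begin{Lemma}
\label{lem:secant}
Let $D\succ0$. Every $L\in\cC_D$ satisfies $\sigma_D\big(z-z',\nabla L(z)-\nabla L(z')\big)\geq0$. Conversely, if $\sigma_D(z,g)\geq0$, then the matrix
\begin{equation}
\label{eq:secant}
H(z,g):=I+\frac{ss^\top}{s^\top z},\qquad s:=g-z,
\end{equation}
with $H(z,z):=I$, is admissible and maps $z$ to $g$.
\end{Lemma}
\begin{proof}
The first claim is the cocoercivity of the gradient of $L-\frac12|\cdot|^2$, see~\cite[Theorem~18.15]{Bauschke2017}. For the second, $s\neq0$ gives $s^\top z\geq s^\top Ds>0$, and $ss^\top\preceq(s^\top Ds)D^{-1}$ by the Cauchy--Schwarz inequality.
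\end{proof}

Let $\bar P$ be such that $\sum_k\gamma^kz_k^\top(I+D^{-1})z_k\leq\bar P|x_0|^2$ along the trajectories generated by $u=Kx$.

\begin{theorem}[Sufficiency]
\label{thm:suff}
Let $D\succ0$, and suppose that the discounted LQR with cost $\frac12z^\top H^\circ z$ is stabilizing for one admissible $H^\circ$ on one copy. If PDD holds, then $\cC_D$ is stable. If concave PDD holds, then $\cC_D$ is mean-square stable. In both cases~\eqref{eq:stab} holds with $C=\|S\|(1+\bar P^2)/\varepsilon$ and $\theta=1-1/C$.
\end{theorem}
\begin{proof}
\emph{Reduction to quadratic costs.} Let $z,z'$ be optimal in the same scenario. By Lemma~\ref{lem:secant}, $\nabla L_k(z_k)-\nabla L_k(z_k')=H_k(z_k-z_k')$ with adapted admissible $H_k$. By Lemma~\ref{lem:kkt}, $z-z'$ is then optimal for the costs $\frac12z^\top H_kz$ with $w=0$. It suffices to prove $\E|x_k|^2\leq C\theta^k\E|x_0|^2$ for such problems.

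Start such a problem at time $k$ from $\xi,\xi'\in L^2(\cF_k)$. Let $z,z'$ be the solutions and $p$ a costate of $z$. By~\eqref{eq:telescope},
\[
\E\,p_k^\top\xi'=\E\sum_{j\geq k}\gamma^{j-k}z_j^\top H_jz_j'.
\]
Hence $P_k\xi:=p_k$ defines a symmetric linear operator on $L^2(\cF_k)$, whose quadratic form is twice the optimal value. In particular $0\preceq P_k\preceq\bar P I$. The tail of $(z,p)$ satisfies the optimality conditions, so that $p_{k+1}=P_{k+1}x_{k+1}$.

\emph{Decrease.} Define $W_k(\xi):=\E\,S(\xi,P_k\xi)$, so that $|W_k(\xi)|\leq C\varepsilon\,\E|\xi|^2$. Since $x_{k+1}=Fz_k$ and $q_k$ are $\cF_k$-measurable,
\begin{equation}
\label{eq:jensen}
W_{k+1}(x_{k+1})=\E\,S(x_{k+1},q_k)+\E\,S(0,p_{k+1}-q_k).
\end{equation}
The last term is zero in a deterministic scenario, and nonpositive under concave PDD. Moreover, $\sigma_D(z_k,H_kz_k)\geq0$. Therefore~\eqref{eq:pdd} yields
\begin{equation}
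\label{eq:decrease}
W_{k+1}(x_{k+1})\leq W_k(\xi)-\varepsilon\,\E|\xi|^2.
\end{equation}

\emph{Positivity.} As $S$ may be indefinite, it remains to show that $W_k\geq0$. For $t\in[0,1]$, apply the construction to $H_k^t:=(1-t)H^\circ+tH_k$, which gives $P_k^t$ and $W_k^t$. For $t=0$ the optimal trajectories tend to zero, so that iterating~\eqref{eq:decrease} gives $W_k^0\geq0$ for all $k$.

With $h:=\|D^{-1}\|$ we have $H_k^{t'}\preceq(1+h|t-t'|)H_k^t$, and the optimal values obey the same inequality. Exchanging $t$ and $t'$, we get $\|P_k^t-P_k^{t'}\|\leq h\bar P|t-t'|$. Hence
\[
|W_k^t(\xi)-W_k^{t'}(\xi)|\leq c\,|t-t'|\,\E|\xi|^2,
\]
with $c>0$ independent of $k,t,t'$. Suppose that $W_k^t\geq0$ for all $k$. Then~\eqref{eq:decrease} improves this to $W_k^t(\xi)\geq\varepsilon\,\E|\xi|^2$, so that $W_k^{t'}\geq0$ for all $k$ whenever $|t-t'|\leq\varepsilon/c$. Finitely many steps lead to $t=1$. Thus $\varepsilon\,\E|\xi|^2\leq W_k(\xi)\leq C\varepsilon\,\E|\xi|^2$, and~\eqref{eq:decrease} gives the claim.
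\end{proof}

\subsection{Necessity}

We call $(z,p)\in\ell^2\times\ell^2$ a \emph{pair} if $x_{k+1}=Fz_k$. We then set
\[
g_k:=\Gamma(p_k,p_{k+1}),\qquad Q_D(z,p):=\sum_{k=0}^\infty\sigma_D(z_k,g_k).
\]
Formula~\eqref{eq:costate} recovers $p$ from $g$, so that $\|p\|$ and $\|g\|$ are equivalent norms. For $|\zeta|=1$, we call $(z,p)\in\cN(\zeta)\times\mathbb{C}^{n_x}$ a \emph{$\zeta$-pair}, and set $g:=\Gamma(p,\zeta p)=\zeta(\zeta F_0-\gamma F)^*p$. The map $p\mapsto g$ is a bijection onto $\cN(\zeta/\gamma)^\perp$. Note that in both cases $z$ and $p$ can be chosen independently. We will use the conditions
\begin{align}
&\sigma_D(z,g)<0&&\text{for all nonzero $\zeta$-pairs, }|\zeta|=1,\label{eq:fdi}\\
&Q_D(z,p)\leq-2\varepsilon\big(\|z\|^2+\|p\|^2\big)&&\text{for some $\varepsilon>0$ and all pairs with }x_0=0.\label{eq:qi}
\end{align}

\begin{Lemma}
\label{lem:reference}
We have $\cG_\gamma^\perp=\{(\Gamma(p_k,p_{k+1}))_k: p\in\ell^2\}$. The operator $\Pi$ is injective. It is surjective if and only if the reference LQR is stabilizing.
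\end{Lemma}
\begin{proof}
The space $\cG_\gamma$ is the kernel of $z\mapsto(x_0,\,x_1-\gamma Fz_0,\,x_2-\gamma Fz_1,\ldots)$. The adjoint of this map is $p\mapsto g$, which is bounded below and thus has closed range. This proves the first claim. If $0\neq z\in\cG$, then $(\gamma^kz_k)\in\cG_\gamma$ has a positive inner product with $z$, so that $\Pi z\neq0$.

Surjectivity means $\cG+\cG_\gamma^\perp=\ell^2$. Suppose that it holds, and take an $\ell^2$ trajectory from any $x_0$. Subtracting an element of $\cG$, we obtain an $\ell^2$ trajectory from $x_0$ with $z_k=\Gamma(p_k,p_{k+1})$. By Lemma~\ref{lem:kkt} it solves the reference LQR, which is therefore stabilizing.

Conversely, let the reference LQR be stabilizing, and take its gain as $K$. Its Riccati equation reads $I=F_0^\top PF_0-\gamma F^\top PF+Y^\top RY$, with $R=I+\gamma B^\top PB$. Hence every $z\in\cG$ satisfies $z_k=\Gamma(Px_k,Px_{k+1})+Y^\top RYz_k$. Since $Yz$ ranges over $\ell^2$, the sum $\cG+\cG_\gamma^\perp$ contains $Y^\top r$ for all $r\in\ell^2$. By~\eqref{eq:decomp} it equals $\ell^2$.
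\end{proof}

\begin{Lemma}
\label{lem:storage}
For $D\succeq0$, \eqref{eq:fdi} implies PDD, and~\eqref{eq:qi} implies concave PDD.
\end{Lemma}
\begin{proof}
If a pair has $x_0=p_0=0$, its transform $\sum_k\zeta^{-k}(z_k,p_k)$ is a $\zeta$-pair for almost every $\zeta$. By compactness and Parseval's identity, \eqref{eq:fdi} implies the inequality in~\eqref{eq:qi} for these pairs. Under either hypothesis, the bounded quadratic form $Q_D+\varepsilon\|z\|^2$ is thus uniformly negative on the kernel of the surjective map $(z,p)\mapsto(x_0,p_0)$. Consequently,
\[
S(\xi,\psi):=\sup\{\,Q_D(z,p)+\varepsilon\|z\|^2\ :\ (z,p)\text{ is a pair},\ x_0=\xi,\ p_0=\psi\,\}
\]
is finite and is a quadratic form. Prepending one time step to a pair gives~\eqref{eq:pdd}. Under~\eqref{eq:qi} we also have $S(0,\psi)\leq0$.
\end{proof}

The two conditions differ only in whether $p_0$ is free. The next lemma shows that noise makes $p_0$ free at every time step, because it lets the costate jump.

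\begin{Lemma}
\label{lem:random}
Let $D\succ0$, and let $Q_D(z,p)>0$ for a pair with $x_0=0$. Then there are a fleet, a stationary irreducible finite Markov chain $\omega_k$, admissible matrices $H(\omega)$ and vectors $\hat z(\omega),\hat p(\omega)$ with the following properties. For the costs $\frac12z^\top H(\omega_k)z$ and $w=0$, the trajectory $\hat z(\omega_k)$ is optimal with costate $\hat p(\omega_k)$, and $|\hat x(\omega)|$ is a positive constant.
\end{Lemma}
\begin{proof}
The states $x_j$ lie in the reachable subspace and tend to zero. By steering to the origin at a late time and truncating $p$, we may assume that $z_j=0$ and $p_j=0$ for all $j\geq d$, for some $d$.

Take $d$ copies. Each carries an age $j\in\{0,\ldots,d-1\}$ and a sign $\varsigma=\pm1$, and each age occurs exactly once. At every step all ages increase by one modulo $d$, and the copy whose age returns to zero redraws its sign with a fair coin. The cyclic position of the ages and the signs form the chain $\omega_k$, which generates the filtration. A copy with age $j$ and sign $\varsigma$ contributes $\varsigma z_j$ to $\hat z$ and $\varsigma p_j$ to $\hat p$.

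The dynamics hold because $x_d=x_0=0$. The conditional mean of the next costate of that copy is $\varsigma p_{j+1}$. This includes $j=d-1$, since the new sign has mean zero and $p_d=0$. The copy thus contributes $\varsigma g_j$ to $\hat g:=\Gamma(\hat p,\hat q)$, and
\[
\sigma_D\big(\hat z(\omega),\hat g(\omega)\big)=Q_D(z,p)>0\qquad\forall\,\omega.
\]
Set $H(\omega):=H(\hat z(\omega),\hat g(\omega))$ and apply Lemmas~\ref{lem:kkt} and~\ref{lem:secant}. Finally, $|\hat x(\omega)|=\|x\|$. If this were zero, then $g_j^\top z_j=p_j^\top x_j-\gamma p_{j+1}^\top x_{j+1}=0$ for all $j$, which would give $Q_D\leq0$.
\end{proof}

\begin{theorem}[Equivalence]
\label{thm:equiv}
Let $D\succ0$. If the reference LQR is not stabilizing, then $\cC_D$ is not stable. If it is stabilizing, then
\begin{align*}
\cC_D\text{ is stable}&\iff\eqref{eq:fdi}\iff\text{PDD},\\
\cC_D\text{ is mean-square stable}&\iff\eqref{eq:qi}\iff\text{concave PDD}.
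\end{align*}
\end{theorem}
\begin{proof}
The first claim is immediate. By Lemma~\ref{lem:storage} and Theorem~\ref{thm:suff}, it remains to derive~\eqref{eq:fdi} and~\eqref{eq:qi} from stability.

Suppose that a nonzero $\zeta$-pair has $\sigma_D(z,g)\geq0$. Then $z\neq0$, and
\begin{equation}
\label{eq:xnonzero}
(1-\gamma)\operatorname{Re}p^*x=\operatorname{Re}g^*z\geq|z|^2>0,
\end{equation}
so that $x\neq0$. On two copies, take the quadratic costs with Hessians $H(\zeta^kz,\zeta^kg)$. By Lemma~\ref{lem:kkt}, the trajectory $\zeta^kz$ is optimal, with costate $\zeta^kp$. The zero trajectory is optimal too, so that $\cC_D$ is not stable.

Now let $\cC_D$ be mean-square stable. We claim that, for some $t\in\,]0,1[$, we have $Q_{tD}\leq0$ on all pairs with $x_0=0$. Otherwise, for each such $t$, Lemma~\ref{lem:random} applied to $tD$ gives $H(\omega)$ and $\hat z$, which we scale so that $|\hat x|=1$. The matrices $H':=I+t(H-I)$ are admissible for $D$, and $\|H-H'\|\leq\eta:=(1/t-1)\|D^{-1}\|$. Let $z'$ be optimal for $H'$ from the initial state of $\hat z$. Optimality gives $\langle H\hat z-H'z',\hat z-z'\rangle_\gamma=0$, whence
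\[
\|\hat z-z'\|_\gamma\leq\eta\|z'\|_\gamma\leq\eta\bar P^{1/2}.
\]
With~\eqref{eq:stab}, this yields $1\leq(C\theta^N)^{1/2}+\gamma^{-N/2}\eta\bar P^{1/2}$ for all $N$. Taking $N$ large and then $t$ close to $1$ gives a contradiction.

The claim implies $Q_D\leq-c\|g-z\|^2$ with $c>0$ for all pairs with $x_0=0$. By Lemma~\ref{lem:reference}, $\Pi$ has a bounded inverse, and $\|\Pi z\|\leq\|g-z\|$ because $g\perp\cG_\gamma$. Hence a multiple of $\|g-z\|$ bounds $\|z\|$, $\|g\|$ and $\|p\|$, which proves~\eqref{eq:qi}.
\end{proof}

\subsection{The Gap-Metric Thresholds}

For the class $\cC_\kappa$ both LMIs can be solved in closed form. This gives our main result.

\begin{theorem}[Thresholds]
\label{thm:gap}
Let $(A,B)$ be stabilizable, $\gamma\in\,]0,1[$, $\kappa>1$ and $\delta_\kappa:=2\sqrt\kappa/(1+\kappa)$.
\begin{itemize}
\item[(a)] $\cC_\kappa$ is stable if and only if $\delta_\nu<\delta_\kappa$. If $\delta_\nu\geq\delta_\kappa$, some constant quadratic cost in $\cC_\kappa$, on at most two copies, is not stabilizing.
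\item[(b)] $\cC_\kappa$ is mean-square stable if and only if $\dg<\delta_\kappa$. If $\dg>\delta_\kappa$, there are a constant, nonrandom cost in $\cC_\kappa$ on some fleet, and an additive disturbance driven by a finite Markov chain, for which two optimal trajectories do not approach each other.
\end{itemize}
\end{theorem}
\begin{proof}
If the reference LQR is not stabilizing, then $\Pi$ is injective but not surjective. Hence $\delta_\nu=\dg=1$, and the reference LQR is the required counterexample. Assume from now on that it is stabilizing, so that $\Pi$ is bijective.

\emph{The equivalences.} By~\eqref{eq:directed} and Lemma~\ref{lem:reference}, the supremum of $|\langle g,z\rangle|/(\|g\|\|z\|)$ is $\delta_\nu$ over all $\zeta$-pairs, and $\dg$ over all pairs with $x_0=0$. For $D=I/(\kappa-1)$,
\[
(\kappa-1)\,\sigma_D(z,g)=(\kappa+1)\,g^\top z-|g|^2-\kappa|z|^2.
\]
We have $\|g\|^2+\kappa\|z\|^2\geq2\sqrt\kappa\|g\|\|z\|$, with equality for $\|g\|=\sqrt\kappa\|z\|$. Since $p$ can be multiplied by any scalar without changing $z$,
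\[
\max_{\zeta\text{-pairs}}\frac{(\kappa-1)\,\sigma_D(z,g)}{|g|^2+\kappa|z|^2}=\frac{\delta_\nu}{\delta_\kappa}-1,\qquad
\sup_{\text{pairs},\ x_0=0}\frac{(\kappa-1)\,Q_D(z,p)}{\|g\|^2+\kappa\|z\|^2}=\frac{\dg}{\delta_\kappa}-1.
\]
Both equivalences now follow from Theorem~\ref{thm:equiv}.

\emph{The counterexample in (a).} Take a maximizing $\zeta$-pair, for which $g^*z$ is real and $|g|=\sqrt\kappa|z|$. Then $s=g-z$ is nonzero, and $s^*z$ is real and at least $|s|^2/(\kappa-1)$. The Hermitian matrix $H:=I+ss^*/(s^*z)$ satisfies $I\preceq H\preceq\kappa I$, and $H\zeta^kz=\zeta^kg$ for all $k$. Hence $\zeta^kz$ is optimal for the constant cost $\frac12y^*Hy$ on two copies, and $x\neq0$ by~\eqref{eq:xnonzero}.

\emph{The counterexample in (b).} Choose $\kappa'\in\,]1,\kappa[$ with $\dg>\delta_{\kappa'}$, and apply Lemma~\ref{lem:random} to $\cC_{\kappa'}$. Multiply $H(\omega)$ and $\hat p$ by $\sqrt{\kappa/\kappa'}$. With $c:=(\kappa+1)/2$, we then have $\|H(\omega)-cI\|<(\kappa-1)/2$. We will place these Hessians at distant points of one cost function, and let the disturbance move the fleet between those points.

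Pick distinct vectors $v(\omega)\in\R^{dn_x}$. Let $p^\circ(\omega)$ solve $p^\circ-\gamma A_K^\top q^\circ=v$, where $q^\circ(\omega)=\E[p^\circ(\omega_1)\,|\,\omega_0=\omega]$. A solution is given by a series as in~\eqref{eq:costate}. Define
\[
z^\circ(\omega):=\Gamma\big(p^\circ(\omega),q^\circ(\omega)\big)/c,\qquad w_k:=x^\circ(\omega_{k+1})-Fz^\circ(\omega_k).
\]
The points $z^\circ(\omega)$ are distinct, because $c(x^\circ+K^\top u^\circ)=v$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$. For $\eta>0$ set
\[
\varphi_\omega(y):=\tfrac12\,\chi(\eta\ln|y|)\;y^\top\big(H(\omega)-cI\big)y.
\]
This function has compact support, and its Hessian is $\chi(\eta\ln|y|)(H(\omega)-cI)+O(\eta)$, uniformly in $y$. Fix $\eta$ so small that all these Hessians have norm at most $(\kappa-1)/2$, and $|\hat z(\omega)|<e^{1/\eta}$. Then scale $v$ up until the functions $\varphi_\omega(\cdot-z^\circ(\omega))$ have disjoint supports. The cost
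\[
L(y):=\frac c2|y|^2+\sum_\omega\varphi_\omega\big(y-z^\circ(\omega)\big)
\]
belongs to $\cC_\kappa$, and satisfies $\nabla L(z^\circ)=cz^\circ$ and $\nabla L(z^\circ+\hat z)=cz^\circ+H\hat z$ for each $\omega$. By Lemma~\ref{lem:kkt}, both $z^\circ(\omega_k)$ and $z^\circ(\omega_k)+\hat z(\omega_k)$ are optimal, with costates $p^\circ$ and $p^\circ+\hat p$. They are stationary, and their states stay at a constant positive distance.
\end{proof}

If the maximum defining $\delta_\nu$ is attained at $\zeta=\pm1$, the maximizing $\zeta$-pair can be taken real. The threshold in (a) is then exact already for a single copy.

\subsection{Input Constraints}

For $A$ Schur, let $T(\zeta):=(\zeta I-A)^{-1}B$ and $T_\pm(\zeta):=T(\zeta)\pm T(\zeta/\gamma)$. Note that $T(\zeta/\gamma)$ is the transfer function of the discounted plant.

\begin{theorem}
\label{thm:constraints}
Let $A$ be Schur and $\kappa>1$. Stability of $\cCu$ and mean-square stability of $\cCu$ are both equivalent to
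\begin{equation}
\label{eq:constr}
\kappa\,T_-(\zeta)^*T_-(\zeta)\prec T_+(\zeta)^*T_+(\zeta)+4I\qquad\forall\,|\zeta|=1.
\end{equation}
\end{theorem}
\begin{proof}
Let $D_\tau:=\diag\big(I/(\kappa-1),\tau I\big)$ for $\tau\geq0$, and let transfer functions act on $\ell^2$ by causal convolution. A pair with $x_0=0$ has $x=Tu$, and $g\perp\cG_\gamma$ gives $\langle g,z\rangle=\langle g^x,T_-u\rangle$. Hence $Q_{D_0}=\langle g^x,T_-u\rangle-\|x\|^2-\|u\|^2-\|g^x-x\|^2/(\kappa-1)$. Completing the square, with $e:=g^x-x-\frac{\kappa-1}2T_-u$, we obtain
\begin{equation}
\label{eq:square}
Q_{D_0}=\tfrac14\big(\kappa\|T_-u\|^2-\|T_+u\|^2-4\|u\|^2\big)-\frac{\|e\|^2}{\kappa-1}.
\end{equation}
The same identity holds for $\sigma_{D_0}$ on $\zeta$-pairs.

\emph{Necessity.} Suppose that~\eqref{eq:constr} fails at $\zeta$ in the direction $u\neq0$, so that $T_-(\zeta)u\neq0$. Let $z=(T(\zeta)u,u)$. Since $g^x=(I-\gamma\zeta A^\top)p$, we can choose $p$ with $e=0$. Then $\sigma_{D_0}(z,g)\geq0$, that is, $s=g-z$ satisfies $\operatorname{Re}s^*z\geq|s^x|^2/(\kappa-1)>0$. The matrices $H(\zeta^kz,\zeta^kg)\succeq I$ of~\eqref{eq:secant} are therefore well defined and bounded, and their state blocks are at most $\kappa I$. They define costs in $\cCu$ for which both $\zeta^kz$ and zero are optimal. By~\eqref{eq:xnonzero}, the class is not stable.

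\emph{Sufficiency.} Assume~\eqref{eq:constr}. A multiple of $\|u\|+\|e\|$ bounds $\|z\|$ and $\|g^x\|$, and also $\|p\|$ by~\eqref{eq:costate} with $K=0$. Thus~\eqref{eq:square} gives~\eqref{eq:qi} for $D_0$, and concave PDD holds by Lemma~\ref{lem:storage}. Since $\sigma_{D_\tau}\leq\sigma_{D_0}$, the same $S$ and $\varepsilon$ work for every $D_\tau$. We can also use $\bar P=\kappa\sum_k\|A^k\|^2$ for every $\tau>0$. For $H^\circ=I+D_\tau^{-1}$, the Riccati matrix is bounded by $\bar P$ and the input weight exceeds $1/\tau$. The LQR gain is thus $O(\tau)$, and stabilizing for small $\tau$. By Theorem~\ref{thm:suff}, the classes $\cC_{D_\tau}$ are mean-square stable for all small $\tau$, with the same $C$ and $\theta$.

Now take a scenario in $\cCu$. The functions $\phi_k:=L_k-L_k(\bar z_k)-\frac12|\cdot-\bar z_k|^2$ are convex and nonnegative. Define
\[
\phi_k^\tau(x,u):=\min_v\ \phi_k(x,v)+\frac{|u-v|^2}{2\tau},\qquad L_k^\tau:=\phi_k^\tau+\tfrac12|\cdot-\bar z_k|^2.
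\]
For each $u$ in its domain, $\phi_k(\cdot,u)$ has a $(\kappa-1)$-Lipschitz gradient, so that its conjugate is strongly convex with modulus $1/(\kappa-1)$. Taking the supremum over $u$ shows that the conjugate $\phi_k^*(s)$ minus $\frac12s^\top D_0s$ is convex. Since $(\phi_k^\tau)^*(s)=\phi_k^*(s)+\frac\tau2|s^u|^2$, the duality between strong convexity and smoothness~\cite[Theorem~18.15]{Bauschke2017} gives $L_k^\tau\in\cC_{D_\tau}$. Moreover, $L_k^\tau$ attains its minimum $0$ at $\bar z_k$, and increases to $L_k-L_k(\bar z_k)$ as $\tau\downarrow0$.

Let $J^\tau$ and $z^\tau$ be the corresponding objective and solution. For $\tau'<\tau$, strong convexity gives
\[
\tfrac12\|z^{\tau'}-z^\tau\|_\gamma^2\leq J^\tau(z^{\tau'})-J^\tau(z^\tau)\leq\min J^{\tau'}-\min J^\tau.
\]
The minima are monotone and bounded by $\min J$, so that $z^\tau$ converges in $\cH$ to a feasible $z$. For each $\tau$ we have $J^\tau(z)=\lim_{\tau'\to0}J^\tau(z^{\tau'})\leq\min J$. By monotone convergence, $z$ solves~\eqref{eq:ocp}. Hence~\eqref{eq:stab} passes to the limit.
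\end{proof}

\subsection{Optimal Steady State, SDSD and Finite Horizons}
\label{sec:sdsd}

We now return to a constant cost. Under any of the conditions above, the steady state can be found and a stabilizing MPC can be built without knowledge of $V$.

\begin{theorem}
\label{thm:sdsd}
Let $L$ be a constant cost in a class $\cC_D$ or $\cCu$ which is stable, and let $w=0$.
\begin{itemize}
\item[(a)] The system $x=Fz$, $\Gamma(p,p)\in\partial L(z)$ has a unique solution $(z^\s,p^\s)$, and $x^\s$ is globally exponentially stable under the optimal policy.
\item[(b)] With the normalization $L(z^\s)=0$, SDSD holds with a quadratic $\rho$.
\item[(c)] There is $N_0$, independent of $L$ and of the fleet size, such that for all $N\geq N_0$ the MPC which minimizes $\sum_{k=0}^{N-1}\gamma^kL(z_k)+\gamma^N(p^\s)^\top x_N$, without terminal constraint, renders $x^\s$ globally exponentially stable.
\end{itemize}
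\end{theorem}
\begin{proof}
(a) The function $V$ is finite and convex. Perturb an optimal trajectory by plus and minus the trajectory generated by $u=Kx$ from $y$. This gives
\begin{equation}
\label{eq:semiconcave}
V(x+y)+V(x-y)-2V(x)\leq\bar P|y|^2,
\end{equation}
where for $\cCu$ we use $\bar P$ from the proof of Theorem~\ref{thm:constraints}. Hence $V$ is differentiable. Let $\pi$ be the optimal policy and $\Phi$ the closed-loop map. By~\eqref{eq:stab}, a power of $\Phi$ is a contraction, so that $\Phi$ has a unique fixed point $x^\s$, which is globally exponentially stable. Set $z^\s=(x^\s,\pi(x^\s))$ and $p^\s=\nabla V(x^\s)$. By strong convexity in $u$,
\[
\Adv(z):=L(z)+\gamma V(Fz)-V(x)\geq\tfrac12|u-\pi(x)|^2.
\]
Since $\Adv$ attains its minimum $0$ at $z^\s$, we have $\Gamma(p^\s,p^\s)\in\partial L(z^\s)$. For any solution $(z,p)$ of the system, the subgradient inequality and~\eqref{eq:telescope} give $V(x')\geq L(z)/(1-\gamma)+p^\top(x'-x)$ for all $x'$. Staying at $z$ is therefore optimal, and $(z,p)=(z^\s,p^\s)$.

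(b) Translate $z^\s$ to the origin, and let $W(x):=\sum_{k\geq0}|\Phi^k(x)|^2$ and $c_0:=C/(1-\theta)$. Then $|x|^2\leq W(x)\leq c_0|x|^2$ and $W(\Phi(x))=W(x)-|x|^2$. By~\eqref{eq:stab}, $\sqrt W$ is Lipschitz with constant $\sqrt{c_0}$. Young's inequality gives
\begin{align}
W(Fz)&\leq\Big(1+\frac1{2c_0}\Big)W(\Phi(x))+(1+2c_0)c_0\|B\|^2|u-\pi(x)|^2\nonumber\\
&\leq W(x)-\tfrac12|x|^2+c_1\Adv(z),\label{eq:iss}
\end{align}
where $c_1>0$ depends only on $c_0$ and $B$. For $\lambda:=W/c_1-V$, the left-hand side of~\eqref{eq:sdsd2} equals $\Adv(z)+(W(x)-W(Fz))/c_1\geq|x|^2/(2c_1)$. The left-hand side of~\eqref{eq:sdsd1} exceeds it by $(1-\gamma)W(Fz)/c_1\geq0$.

(c) Keep the normalizations of (b), and subtract $\Gamma(p^\s,p^\s)^\top z$ from $L$. This absorbs the terminal cost, and leaves $\Adv$ and all optimal inputs unchanged. Now $L(z)\geq\frac12|z|^2$, and $0\leq V(x)\leq\bar P|x|^2$ by~\eqref{eq:semiconcave}. The finite-horizon solution from $x$ costs at most $V(x)$. Hence some $j\in\{1,\ldots,N-1\}$ has $\gamma^j|x_j|^2\leq2\bar P|x|^2/(N-1)$, and
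\[
\Adv(z_0)\leq\sum_{k<j}\gamma^k\Adv(z_k)=\sum_{k<j}\gamma^kL(z_k)+\gamma^jV(x_j)-V(x)\leq\frac{2\bar P^2}{N-1}|x|^2.
\]
For $N\geq1+8c_1\bar P^2$, \eqref{eq:iss} gives $W(Fz_0)\leq W(x)-\frac14|x|^2$.
\end{proof}

\subsection{Comparison with Earlier Conditions}

The condition of~\cite{Gaitsgory2018} requires that the ratio of the rotated value function to the rotated stage cost stay below $1/(1-\gamma)$. The curvature bounds of $\cC_\kappa$ estimate this ratio by a multiple of $\kappa$, which certifies values of $1-\gamma$ of order $1/\kappa$. On the other hand, every pair with $x_0=0$ satisfies
\begin{equation}
\label{eq:pairing}
\langle g,z\rangle=(1-\gamma)\sum_{k\geq1}p_k^\top x_k.
\end{equation}
Together with~\eqref{eq:costate}, this gives $\dg=O(1-\gamma)$ as $\gamma\to1$. Theorem~\ref{thm:gap} therefore allows $1-\gamma$ of order $1/\sqrt\kappa$ for every stabilizable plant, also under noise.

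A square-root dependence on curvature already appears in Rockafellar's continuous-time condition~\cite{Rockafellar1976}. The use of a Lyapunov function of state and costate is also classical: the analyses in~\cite{Brock1978,Cass1976,Rockafellar1976} rest on the product of their deviations. In our terms this is a storage $S$ proportional to $x^\top p$. Such a storage has $S(0,p)=0$, so that the last term of~\eqref{eq:jensen} vanishes and the argument extends to uncertainty. For the same reason it cannot satisfy~\eqref{eq:pdd} when $\delta_\nu<\delta_\kappa\leq\dg$, although $\cC_\kappa$ is then stable.

Several of our tools come from other settings. Treating gradients as sector-bounded nonlinearities is standard in the analysis of optimization algorithms~\cite{Lessard2016}, and~\eqref{eq:fdi} is a circle criterion for the optimality conditions. The homotopy in Theorem~\ref{thm:suff} follows the pattern of~\cite{Megretski1997}, and Lemma~\ref{lem:storage} uses the available storage of~\cite{Willems1972}. Copies of a plant are used to make a stability test exact in~\cite{Kharitenko2023}. The terminal cost in Theorem~\ref{thm:sdsd} is the discounted analogue of the gradient correction in~\cite{Zanon2018}.

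\section{Examples}
\label{sec:examples}

The following examples are small enough to be checked by hand.

\subsection{From One LQR to a Class of Costs}

Consider the plant studied in~\cite{Gaitsgory2018,Zanon2021},
\[
A=\begin{bmatrix}2&0\\1&2\end{bmatrix},\qquad B=I.
\]
According to~\cite{Zanon2021}, the reference LQR is stabilizing for $\gamma$ above approximately $0.311$, while the condition of~\cite{Gaitsgory2018} with zero storage requires $\gamma$ above approximately $0.846$.

Here $g_k^u=-\gamma p_{k+1}$, so that~\eqref{eq:pairing} gives $|\langle g,z\rangle|\leq(1/\gamma-1)\|g\|\|x\|$. On the unit circle, the singular values of $\zeta I-A$ are at least $(\sqrt5-1)/2$, which implies $\|x\|\leq0.851\|z\|$. At $\gamma=0.846$ we obtain $\dg<0.155<\delta_{160}$. The discount factor at which the earlier condition certifies one quadratic cost thus suffices for every cost of condition number up to $160$, including random costs and additive noise.

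\subsection{Instability Caused by Uncertainty}

Consider $x_+=ax+bu$ with $a=2$, $b=0.01$ and $\gamma=0.9$. The closed-loop pole of the reference LQR is the smaller root of $\gamma a\mu^2-(1+\gamma a^2+\gamma b^2)\mu+a$, approximately $0.556$. Since $\cN(\zeta)$ is spanned by $(b,\zeta-a)$,
\[
\delta_\nu=\max_{|\zeta|=1}\frac{(1-\gamma)b}{\sqrt{(b^2+|\zeta-a|^2)(\gamma^2b^2+|\zeta-\gamma a|^2)}}<\frac1{800}.
\]
Hence $\cC_\kappa$ is stable for all $\kappa\leq2.5\cdot10^6$. To bound the gap, let $\beta=1/(\gamma a)$, and take the pair with $p_k=\beta^k$, $x_0=0$ and $x_k=b\beta^{k-1}$ for $k\geq1$. It gives
\[
\dg\geq\frac{a\beta-1}{\sqrt{1+a^2+b^2-2a\beta}}=\frac1{\sqrt{225+81b^2}}>\delta_{900}.
\]
Mean-square stability thus fails already for $\kappa=900$.

The effect is visible on a single copy. Let $L_k=\frac12(x^2+r_ku^2)$, with independent, identically distributed prices $r_k\in\{1,10^4\}$ observed at time $k$. Set $\vartheta_k=r_k/(r_k+100)$ and $P=100/(\gamma b^2)$. Choose the probabilities so that $\gamma a^2\,\E\vartheta_k=1-1/P$, that is, $\E\vartheta_k\approx0.2778$. Then
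\[
x_{k+1}=a\vartheta_kx_k,\qquad p_k=(1+\gamma a^2P\vartheta_k)x_k,\qquad q_k=Px_{k+1}
\]
satisfy the equations of Lemma~\ref{lem:kkt}. At each step, $\E x_k^2$ is multiplied by $a^2(\E\vartheta_k-100/101^2)\approx1.072$. This factor is below $1/\gamma$, so that the trajectory lies in $\cH$ and is optimal. The closed loop is therefore mean-square unstable. Yet it is uniformly exponentially stable for every one of these price sequences, if the sequence is announced in advance.

\subsection{A Storage Unit with Constrained Input}

Consider $x_+=ax+bu$ with $0\leq a<1$ and $b\neq0$. Condition~\eqref{eq:constr} becomes
\[
\kappa b^2(1-\gamma)^2<b^2|(1+\gamma)\zeta-2\gamma a|^2+4|\zeta-a|^2|\zeta-\gamma a|^2,
\]
and is most restrictive at $\zeta=1$. Hence $\cCu$ is stable, with or without noise, if and only if
\[
\kappa<\frac{(1+\gamma-2\gamma a)^2+4(1-a)^2(1-\gamma a)^2/b^2}{(1-\gamma)^2}.
\]

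\section{Conclusions}
\label{sec:conclusions}

For linear plants and classes of strongly convex costs on fleets, we have characterized the stability of discounted economic MPC by a dissipativity condition which involves neither the value function nor the steady state. For unconstrained problems with a bounded condition number, the threshold is set by the $\nu$-gap to the discounted plant in the deterministic case, and by the gap in the stochastic case.

Three questions remain open. We do not know the exact threshold for a single copy of a general plant. For a constant cost with independent, identically distributed additive noise, we have proven the gap condition to be sufficient, but our counterexample uses Markov noise. Finally, nonlinear dynamics and hard state constraints are not covered.

\end{document}
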